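# On reusable batch families in randomized coordinate descent for linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast implementation of randomized batch-sampling coordinate descent draws its batches from a short fixed list. We ask how much speedup over single-coordinate descent one list can guarantee on a whole class of matrices. Suppose that batches have size $q$, that a column lies in $r$ batches on average, and that the column-normalized matrix has at most $k$ large singular values. We show that, until it saturates near $q$, the speedup is governed by
$$\Theta_k(r)=k\big[(1+1/k)^r-1\big].$$
In large dimension no list does essentially better, even if the probabilities are learned anew for each matrix. One random list with uniform probabilities attains this value for all matrices simultaneously, up to a constant factor and an arbitrarily small relative loss in $r$. For fixed $k$, a speedup proportional to $q$ therefore has the sharp threshold $r=\log q/\log(1+1/k)$. For unrestricted spectra we prove a sharp Fisher-type inequality, and we show that the minimax distributions are exactly the pairwise balanced ones.

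**Keywords:** linear least-squares problem, batch-sampling, randomized coordinate descent, worst-case convergence rate, block design

**MSC codes:** 65F10, 65F20, 68W20, 05B05

## 1. Introduction

We study the linear least-squares problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|^2,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=n.$$
A step of block coordinate descent selects a batch $\tau$ of at most $q$ columns and minimizes over the corresponding variables:
$$x^{(t+1)}=x^{(t)}+E_\tau A_\tau^\dagger\big(b-Ax^{(t)}\big).\tag{1.1}$$
Here $A_\tau$ and $E_\tau$ consist of the columns of $A$ and of the identity indexed by $\tau$. When the batches are drawn independently from a fixed distribution $\mathbf P$, this is the randomized batch-sampling coordinate descent (RBSCD) method of Xie and Yang [15]. It is an instance of sketch-and-project [5].

Let $G$ be the Gram matrix of the normalized columns of $A$, and let $\sigma$ be its smallest eigenvalue. Uniform sampling of single coordinates contracts the mean squared error by $1-\sigma/n$ per step (Leventhal and Lewis [6]). Qu et al. [10] proved that uniform sampling from all $\binom nq$ batches improves this to $1-q\sigma/n$, a speedup of at least $q$.

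Short lists of batches behave differently. Needell et al. [8] analyzed pavings, that is, partitions of the columns. Tu et al. [14] exhibited matrices on which every uniformly sampled paving loses the speedup. Dereziński et al. [2] showed that a random list, longer than a paving by logarithmic factors in the dimension, retains the rate of fresh sampling. Their result uses regularized projections and randomized preprocessing, and it concerns one matrix chosen independently of the list.

**Motivation.** The efficient implementation in [15, Algorithm 2.2] fixes $s$ candidate batches and is economical when $qs$ is not much larger than $n$. Xie and Yang also learn the sampling distribution and reuse it across an application class. This raises a question that, to our knowledge, has not been studied. *What speedup can one list of $s$ batches guarantee on a whole class of matrices, and can learning the probabilities compensate for a short list?*

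**Main contributions.** Put $r=qs/n$ and
$$\Theta_k(r)=k\big[(1+1/k)^r-1\big].$$
Thus $\Theta_1(r)=2^r-1$, and for $r\ge1$ the value $\Theta_k(r)$ decreases to $r$ as $k\to\infty$.

**(i) A limit for every list.** Consider the matrices for which $G$ has at most $k$ eigenvalues above $2$. For large $n$ and small $\sigma$, every list has worst-case speedup at most $(1+o(1))\min\{\Theta_k(r),q\}$ on this class (Theorem 4.1). Neither learned probabilities nor greedy selection remove the obstruction.

**(ii) A matching universal list.** One random list, sampled uniformly, has speedup at least $c_\delta\min\{\Theta_k((1-\delta)r),\,q/k^4\}$ on the same class, for all $k$ at once (Theorem 4.2). For fixed $k$, the number of batches needed for a speedup of order $q$ is therefore
$$(1+o(1))\,\frac nq\cdot\frac{\log q}{\log(1+1/k)},$$
in the sense of Corollary 4.3.

**(iii) Sharp constants for unrestricted spectra.** As $\sigma\to0$, no list guarantees a speedup above $q(s-1)/(n-q)$, and linked block designs attain this value (Theorem 4.4). With no limit on $s$, a distribution is minimax if and only if it is pairwise balanced (Theorem 4.5).

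Section 2 defines the speedup and the random list. Section 3 collects the lemmas, and Section 4 proves the theorems. Section 5 gives examples, and Section 6 states what remains open.

Throughout, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. The normalized columns of $A$ are $u_1,\dots,u_n$. The eigenvalues of $G$ are $\lambda_1\ge\dots\ge\lambda_n=\sigma$, and $G_\tau$ is the principal submatrix indexed by $\tau$. A batch is identified with its set of distinct indices.

## 2. Batch families and their speedup

Let $\Pi_\tau=A_\tau A_\tau^\dagger$. Step (1.1) maps the error $y=A(x-x_{LS})$ to $(I-\Pi_\tau)y$. If $y\in\operatorname{range}(A)$ and $g_j=\langle u_j,y\rangle$, then
$$\|y\|^2=g^\top G^{-1}g,\qquad \|\Pi_\tau y\|^2=g_\tau^\top G_\tau^{-1}g_\tau.\tag{2.1}$$
Define
$$\mu(A,\mathbf P)=\min_{y\in\operatorname{range}(A),\ \|y\|=1}\mathbb E\|\Pi_\tau y\|^2,\qquad \operatorname{sp}(A,\mathbf P)=\frac{\mu(A,\mathbf P)}{\sigma/n}.$$
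After $t$ steps, the relative mean squared error is at most $(1-\mu)^t$ from every start, and at least $(1-\mu)^{2t}$ from some start [5], [14, Proposition 3.3]. So $\operatorname{sp}$ measures the true gain in iteration count over uniform single-coordinate descent, within a factor of two. It is invariant under column scaling.

A *family* $\mathcal F=(\tau_1,\dots,\tau_s)$ is a list of batches of size at most $q<n$. Its *redundancy* is $r=qs/n$. For $0<\sigma<1$ and an integer $1\le k<n$, let $\mathcal A(k,\sigma)$ be the class of matrices with $\lambda_n=\sigma$ and $\lambda_{k+1}\le2$. The value $k=\infty$ means that the second condition is dropped. The guaranteed speedup of $\mathcal F$ is
$$\operatorname{sp}_{k,\sigma}(\mathcal F)=\inf_{A\in\mathcal A(k,\sigma)}\ \max_{\mathbf P\text{ on }\mathcal F}\ \operatorname{sp}(A,\mathbf P).$$
The inner maximum allows the probabilities to be learned perfectly for each matrix.

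**Algorithm 2.1 (RBSCD with a shuffled family).** Let $r$ be an integer such that $s=nr/q$ is an integer.

1. Write down each index $j\in[n]$ exactly $r$ times.
2. Shuffle these $nr$ entries uniformly at random.
3. Cut the result into $s$ consecutive batches $\tau_1,\dots,\tau_s$ of $q$ entries each.
4. For any given $A$ and $b$, run (1.1) with the uniform distribution $\mathbf U$ on these batches.

We write $\mathbf i_j\in[s]^r$ for the sequence of batches that receive the $r$ copies of $j$.

**Complexity.** The implementation in [15] uses $2(1+r)qn$ operations per iteration and stores about $(r+r^2)n^2$ numbers. Redundancy is therefore the resource to be minimized.

## 3. Lemmas

The first two lemmas construct hard matrices. Suppose that every column lies in some batch. For points $\phi_1,\dots,\phi_s\in\mathbb R^k$, put
$$F_j=\operatorname{aff}\{\phi_i:\ j\in\tau_i\},\qquad \Delta(\phi)=\min_{c\in\mathbb R^k}\sum_{j=1}^n\operatorname{dist}^2(c,F_j).$$

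**Lemma 3.1.** *Suppose that $\|\phi_i\|\le1$ for all $i$ and $\Delta=\Delta(\phi)>0$. For each $\sigma\in(0,1)$ there are a matrix $A$ with $\lambda_n=\sigma$ and at most $k$ eigenvalues of $G$ above $1$, and a nonzero $y\in\operatorname{range}(A)$, such that*
$$\max_i\frac{\|\Pi_{\tau_i}y\|^2}{\|y\|^2}\le\frac{\sigma}{(1-\sigma)\Delta}.$$

*Proof.* Let $c$ attain the minimum, and let $c+d_j$ be the point of $F_j$ nearest to $c$. Optimality of $c$ gives $\sum_jd_j=0$. Put $z_j=\|d_j\|$ and $w_j=d_j/z_j$, with $w_j=0$ if $d_j=0$. With $W=[w_1,\dots,w_n]$, define
$$G=\sigma I+(1-\sigma)\big[W^\top W+\operatorname{diag}(1-\|w_j\|^2)\big],\qquad A=G^{1/2}.$$
The matrix $G$ has unit diagonal and at most $k$ eigenvalues above $1$. Since $Wz=0$ and $(1-\|w_j\|^2)z_j=0$, we have $Gz=\sigma z$. Hence $\lambda_n=\sigma$.

The vector $w_j$ is normal to $F_j$. So for every $i$ with $j\in\tau_i$,
$$\langle w_j,\phi_i\rangle=z_j+\langle w_j,c\rangle=:g_j.$$
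Let $y=A^{-1}g$. As $\langle g,z\rangle=\|z\|^2=\Delta$, (2.1) gives
$$\|y\|^2\ge\frac{\langle g,z\rangle^2}{z^\top Gz}=\frac\Delta\sigma.$$
For $v$ supported on $\tau_i$ we have $\langle g,v\rangle^2=\langle\phi_i,Wv\rangle^2\le v^\top Gv/(1-\sigma)$. By (2.1) again, $\|\Pi_{\tau_i}y\|^2\le1/(1-\sigma)$. ∎

The next proof colors the batches at random. For $k=1$ it counts monochromatic sets, as in Erdős [3].

**Lemma 3.2.** *If $0<\delta<1$ and $n\ge16\delta^{-2}kq\,\Theta_k(r)$, there are unit vectors $\phi_i\in\mathbb R^k$ with $\Delta(\phi)\ge(1-\delta)n/\Theta_k(r)$.*

*Proof.* Choose the $\phi_i$ independently and uniformly among the $k+1$ vertices of a regular simplex inscribed in the unit sphere. Let column $j$ lie in $r_j$ batches, which receive $\ell_j$ distinct vertices. The point $x_j$ of $F_j$ nearest to the origin is the average of these vertices, and
$$\|x_j\|^2=\frac{k+1-\ell_j}{k\ell_j}.$$
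Let $Q_j$ be the orthogonal projector onto the normal space of $F_j$. It has rank $k+1-\ell_j$. With $M=\sum_jQ_j$,
$$\sum_j\operatorname{dist}^2(c,F_j)=\sum_j\|x_j\|^2-2\Big\langle c,\sum_jx_j\Big\rangle+c^\top Mc.\tag{3.1}$$

Since $\mathbb E\ell_j=(k+1)[1-(1+1/k)^{-r_j}]$, Jensen's inequality gives $\mathbb E\|x_j\|^2\ge1/\Theta_k(r_j)$. The function $1/\Theta_k$ is convex and decreasing, and $\sum_jr_j\le nr$. Therefore
$$V:=\sum_j\mathbb E\|x_j\|^2\ge\frac n{\Theta_k(r)}\ge\frac{16kq}{\delta^2}.$$
The symmetry group of the simplex acts irreducibly and fixes no nonzero vector. Hence $\mathbb Ex_j=0$ and $\mathbb EM=m_0I$, where $m_0=k^{-1}\sum_j\mathbb E(k+1-\ell_j)\ge V$.

For vector-valued functions $f_j$ of $(\phi_i)_{i:\,j\in\tau_i}$ we have
$$\mathbb E\Big\|\sum_j(f_j-\mathbb Ef_j)\Big\|^2\le q\sum_j\mathbb E\|f_j\|^2.$$
Indeed, each nonconstant component of the orthogonal Hoeffding decomposition occurs in at most $q$ of the $f_j$, so Cauchy–Schwarz applies componentwise. Taking $f_j=\|x_j\|^2$, $x_j$ and $Q_j$ gives the bounds $qV$, $qV$ and $qkm_0$, the last in Frobenius norm. By Markov's inequality, each of the events
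$$\sum_j\|x_j\|^2\ge V-2\sqrt{qV},\qquad\Big\|\sum_jx_j\Big\|^2\le4qV,\qquad M\succeq\tfrac12m_0I$$
fails with probability at most $1/4$. When all three hold, (3.1) yields $\Delta\ge V-2\sqrt{qV}-8q\ge(1-\delta)V$. ∎

The next two lemmas concern the shuffled family. The first uses the symmetric-polynomial method of [11].

**Lemma 3.3.** *Let $X:[s]^r\to[0,1]$ have mean at most $p$ under the uniform distribution. For integers $1\le N\le n$ and $T\ge N$,*
$$\Pr\Big(\sum_jX(\mathbf i_j)\ge T\Big)\le\Big(\frac{e\,n\,p\,e^{rN/n}}{T}\Big)^N.$$

*Proof.* Prescribed values of $\mathbf i_j$ for $N$ distinct columns have probability at most
$$\prod_{l=0}^{rN-1}\frac q{nr-l}\le s^{-rN}e^{rN^2/n},$$
where we used $-\int_0^x\log(1-u)\,du\le x^2$. The $N$th elementary symmetric polynomial of the numbers $X(\mathbf i_j)$ thus has mean at most $\binom nNp^Ne^{rN^2/n}$. If these numbers sum to at least $T$, summing over one index at a time shows that the polynomial is at least $\binom TN\ge(T/N)^N$. Apply Markov's inequality and $\binom nN\le(en/N)^N$. ∎

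**Lemma 3.4.** *Let $r\le q\le n^{1-\delta}$, $a_0=(2e)^{-4}$ and $q_0=\min\{q,2^r\}$. With probability at least $1-3/s$, both of the following hold.*

*(a) No batch contains more than $\lceil3/\delta\rceil$ copies of one index.*

*(b) For every $B\subseteq[s]$ with $|B|\le a_0s$, at most $12n|B|/(sq_0)$ columns satisfy $\mathbf i_j\in B^r$.*

*Proof.* With $l=\lceil3/\delta\rceil$, part (a) fails with probability at most $nr^{l+1}s^{-l}=nr(q/n)^l\le1/n\le1/s$.

For (b), let $a=|B|/s>0$. If $r=1$, exactly $an$ columns qualify, which suffices. Otherwise apply Lemma 3.3 with $p=a^r$ and $T=N=\lceil12an/q_0\rceil\le n$. The base of the power is at most $(2e)^ra^{r-1}\le a^{r/4}$, and $rN\ge12|B|$. So the failure probability for $B$ is at most $a^{3|B|}$. There are at most $(e/a)^{|B|}$ sets of this size. The total is at most
$$\sum_{1\le l\le a_0s}(l/s)^l\le\frac1s\sum_{l\ge1}la_0^{l-1}\le\frac2s.\qquad∎$$

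Now fix $k\ge1$ and $0<\varepsilon\le1/20$, and put
$$\beta=\frac{k+1}{1-\varepsilon},\qquad\rho=1-\frac1\beta,\qquad\kappa=\log(1+1/k).$$
Then $1/(k+1)\le\kappa\le1/k\le2\kappa$. Consequently
$$1-\frac{1-t}{k+1}=e^{-\kappa}\Big(1+\frac tk\Big)\le e^{-(1-2t)\kappa}\qquad(t\ge0).\tag{3.2}$$
Call vectors $\zeta_i=(a_i,\zeta_i')\in\mathbb R\times\mathbb R^{d-1}$, $i\in[s]$, *admissible* if $1\le d\le k+1$ and
$$\|\zeta_i\|\le1,\qquad a_i^2\le\frac1{\varepsilon\beta},\qquad\frac1s\sum_i\zeta_i\zeta_i^\top=\frac1\beta I.$$

The following lemma chooses a center for an arbitrary point set. Its first step is the coherence-reducing reweighting of Cohen et al. [1], for which we include a short argument.

**Lemma 3.5.** *Let $\phi_1,\dots,\phi_s\in\mathbb R^k$ satisfy $s^{-1}\sum_i\|\phi_i\|^2\le\mathcal E$. There are $c\in\mathbb R^k$, admissible $\zeta_i$, and $L\in\mathbb R^{k\times(d-1)}$ such that*
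$$\|c\|^2+\|L\|_F^2\le\mathcal E/\varepsilon,\qquad a_i(\phi_i-c)=L\zeta_i'\quad(i\in[s]).$$

*Proof.* Let $z_i=(1,\phi_i)$. For $t>0$, minimize
$$\log\det\Big(tI+\sum_iv_iz_iz_i^\top\Big)-\frac\beta s\sum_i\log v_i\qquad\text{over }v\in(0,1]^s.$$
A minimizer exists because the function blows up as any $v_i\to0$. At a minimizer, the numbers $v_iz_i^\top(tI+\sum_lv_lz_lz_l^\top)^{-1}z_i$ are at most $\beta/s$, with equality when $v_i<1$. They sum to at most $k+1$, so at least $\varepsilon s$ weights equal $1$.

Let $t\to0$ along a subsequence, and rescale the limiting weights to have mean $1$. This gives numbers $p_i\in[0,1/\varepsilon]$ with
$$p_iz_iz_i^\top\preceq\frac\beta s\sum_lp_lz_lz_l^\top.\tag{3.3}$$
Put $c=s^{-1}\sum_ip_i\phi_i$, and write $s^{-1}\sum_ip_i(\phi_i-c)(\phi_i-c)^\top=LL^\top$ with $L$ injective. Then $\|c\|^2+\|L\|_F^2=s^{-1}\sum_ip_i\|\phi_i\|^2\le\mathcal E/\varepsilon$. Define
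$$\zeta_i=\sqrt{p_i/\beta}\,\big(1,\ L^\dagger(\phi_i-c)\big).$$
These vectors have second moment $I/\beta$. They are the images of the $\sqrt{p_i}z_i$ under one linear map, so (3.3) gives $\zeta_i\zeta_i^\top\preceq I$. Finally, $\phi_i-c\in\operatorname{range}(L)$ whenever $p_i>0$. ∎

Part (b) of the next lemma runs a relaxed randomized Kaczmarz iteration [12] as an auxiliary device. It produces the same function $\Theta_k$ as Lemma 3.2.

**Lemma 3.6.** *Let $\zeta$ be admissible, and let $\mathbf i=(i_1,\dots,i_r)$ be uniform on $[s]^r$.*

*(a) The probability that $\lambda_{\min}\big(\sum_l\zeta_{i_l}\zeta_{i_l}^\top\big)\le4\varepsilon^2r/\beta$ is at most $(k+1)e^{-(1-6\varepsilon)\kappa r}$.*

*(b) Put $f_0=e_1$, $f_l=(I-\zeta_{i_l}\zeta_{i_l}^\top)f_{l-1}$, and $D(\mathbf i)=(f_r-\rho^re_1)/(1-\rho^r)$. Then*
$$\mathbb E\,DD^\top\preceq\frac{I}{\varepsilon\,\Theta_k((1-2\varepsilon)r)}.$$

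*Proof.* (a) Let $X_1,\dots,X_r$ be independent $d\times d$ matrices with $0\preceq X_l\preceq I$ and mean $pI$. The matrix Chernoff inequality [13, Theorem 5.1] states that
$$\Pr\Big(\lambda_{\min}\Big(\sum_lX_l\Big)\le\alpha r\Big)\le d\,e^{-r\,\mathrm{KL}(\alpha\|p)}\qquad(0\le\alpha\le p),$$
where $\mathrm{KL}$ is the binary relative entropy. Its variational formula gives $\mathrm{KL}(\alpha\|p)\ge\alpha\log\varepsilon-\log(1-(1-\varepsilon)p)$. Take $p=1/\beta$ and $\alpha=4\varepsilon^2/\beta$. Then $\alpha\log(1/\varepsilon)\le2\varepsilon\kappa$, and (3.2) with $t=2\varepsilon$ finishes the proof.

(b) We have $\mathbb Ef_l=\rho^le_1$. Admissibility gives
$$\mathbb E(I-\zeta_i\zeta_i^\top)^2\preceq\rho I,\qquad\mathbb E\,a_i^2\zeta_i\zeta_i^\top\preceq\frac I{\varepsilon\beta^2}.$$
If $\operatorname{Cov}(f_{l-1})\preceq tI$, conditioning on $i_l$ therefore shows that
$$\operatorname{Cov}(f_l)\preceq\Big(\rho t+\frac{\rho^{2l-2}}{\varepsilon\beta^2}\Big)I.$$
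By induction, $\operatorname{Cov}(f_r)\preceq\rho^{r-1}(1-\rho^r)I/(\varepsilon\beta)$. Hence
$$\mathbb E\,DD^\top\preceq\frac I{\varepsilon(\beta-1)(\rho^{-r}-1)}.$$
Now use $\beta-1\ge k$ and (3.2) with $t=\varepsilon$. ∎

The last lemma follows directly from Qu et al. [10].

**Lemma 3.7.** *Let $\Omega_{jl}=\Pr(j,l\in\tau)$. Suppose that $\Omega_{jj}=q/n$ for all $j$ and $\Omega\preceq\frac qn(\alpha I+\omega J)$, with $\alpha>0$ and $\omega\ge0$. Then $\operatorname{sp}(A,\mathbf P)\ge q/(\alpha+\omega\sigma)$ for every $A$.*

*Proof.* Let $Z=\mathbb E[E_\tau G_\tau^{-1}E_\tau^\top]$, so that $\mu=\lambda_{\min}(G^{1/2}ZG^{1/2})$. By [10, Lemma 2], $Z\succeq(q/n)^2(\Omega\circ G)^{-1}$, where $\circ$ is the entrywise product. The Schur product theorem gives $\Omega\circ G\preceq\frac qn(\alpha I+\omega G)$. Hence $\mu\ge\frac qn\cdot\sigma/(\alpha+\omega\sigma)$. ∎

## 4. Convergence analysis of reusable families

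We begin with the limit that applies to every family.

**Theorem 4.1.** *Every family satisfies $\operatorname{sp}_{k,\sigma}(\mathcal F)\le qn/(n-q)$. If its redundancy is $r$, and if $0<\delta<1$ and $n\ge16\delta^{-2}kq\,\Theta_k(r)$, then also*
$$\operatorname{sp}_{k,\sigma}(\mathcal F)\le\frac{\Theta_k(r)}{(1-\delta)(1-\sigma)}.$$

*Proof.* If some column lies in no batch, the speedup is zero. Otherwise the second bound follows from Lemmas 3.1 and 3.2.

For the first bound, take
$$G^0=\sigma I+(1-\sigma)\frac{nI-J}{n-1}.$$
It has unit diagonal, $\lambda_n=\sigma$ and $\lambda_1\le2$. For $g=\mathbf 1$, (2.1) gives $\|y\|^2=n/\sigma$ and $\|\Pi_\tau y\|^2=H(|\tau|)$, where
$$H(t)=\frac t{\sigma+(1-\sigma)\frac{n-t}{n-1}}.\tag{4.1}$$
The function $H$ is strictly increasing, and $H(q)\le qn/(n-q)$. ∎

**Remark 4.1.** The obstruction applies to every selection rule, including greedy ones. In each construction a unit error $y_0$ satisfies $\|\Pi_\tau y_0\|^2\le\theta$ for all $\tau\in\mathcal F$, where $\theta$ is $\sigma/n$ times the stated bound. Let $y_t=(I-\Pi_t)y_{t-1}$, where the $\Pi_t$ belong to any sequence of batches from $\mathcal F$. As in the union bound for projections [9],
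$$1-\|y_T\|\le\langle y_0,y_0-y_T\rangle=\sum_{t=1}^T\langle\Pi_ty_0,\Pi_ty_{t-1}\rangle\le\sqrt{T\theta\,(1-\|y_T\|^2)}.$$
Thus $\|y_T\|\ge1-2T\theta$, and halving the error takes at least $1/(4\theta)$ steps.

The main result is that one shuffled family nearly attains this limit for all matrices at once.

**Theorem 4.2.** *Let $0<\delta\le1/2$ and $1\le r\le q\le n^{1-\delta}$. With probability at least $1-4/s$, the family of Algorithm 2.1 has the following property. For every matrix $A$ with $n$ linearly independent columns and every $1\le k<n$,*
$$\frac1{\operatorname{sp}(A,\mathbf U)}\le C_\delta\left[\frac1{\Theta_k((1-\delta)r)}+\frac{k^4(1+\lambda_{k+1})}q\right].$$
*The constant $C_\delta$ depends only on $\delta$.*

*Proof.* The letter $C$ denotes constants depending only on $\delta$. Put
$$\varepsilon=\delta/10,\qquad\Theta=\Theta_k((1-\delta)r),\qquad\eta=\frac1\Theta+\frac{k^4}q.$$
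For a given $k$, call $r$ *large* if $e^{\varepsilon\kappa r}\ge(k+1)^3$, and *small* otherwise. In the spirit of [4], we handle bounded configurations by a net and large entries by Lemma 3.4(b).

*Step 1: properties of the family.* Consider pairs $(\zeta,\Gamma)$, where $\zeta$ is admissible in $\mathbb R^d$ and $\Gamma\in\mathbb R^{d\times d}$ satisfies $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le2$. Call column $j$ *deficient* if
$$\lambda_{\min}\Big(\sum_{i\in\mathbf i_j}\zeta_i\zeta_i^\top\Big)<\varepsilon^2r/\beta,$$
where sums over $\mathbf i_j$ count multiplicity. Also put $X(\mathbf i)=\min\{1,4\|\Gamma D(\mathbf i)\|^2\}$. We claim that, with probability at least $1-e^{-(k+1)s}$, every pair satisfies:

- **(L)** if $r$ is large, at most $Cn\eta$ columns are deficient;
- **(S)** if $r$ is small, $\sum_jX(\mathbf i_j)\le Cn\eta$.

Use the norm $\max\{\max_i\|\zeta_i\|,\|\Gamma\|\}$, and for each $d$ choose a maximal $\gamma$-separated set of pairs, where $\gamma<1$. Admissibility forces $d\le s$, so the ambient dimension is at most $2(k+1)s$. By the volume bound, these nets contain at most $(3/\gamma)^{3(k+1)s}$ pairs in total. It is therefore enough to achieve failure probability $e^{-\Lambda}$ at each net point, where
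$$\Lambda=4(k+1)s\log(3/\gamma).$$

For (L), take $\gamma=\varepsilon/\sqrt\beta$. Then $\Lambda\le Ck\log(k+1)\,nr/q$. If a column is deficient for some pair, the triangle inequality shows that it satisfies the event of Lemma 3.6(a) at the nearest net point. Let
$$N=\Big\lceil e(k+1)n\,e^{-(1-8\varepsilon)\kappa r}+\frac\Lambda{\varepsilon\kappa r}\Big\rceil.$$
If $N\le\varepsilon\kappa n$, apply Lemma 3.3 with $T=N$. It shows that $N$ or more columns satisfy that event with probability at most $e^{-\varepsilon\kappa rN}\le e^{-\Lambda}$. If $N>\varepsilon\kappa n$, use the trivial count $n$. In both cases the count is at most
$$\frac N{\varepsilon\kappa}\le Cn\Big(k^2e^{-(1-8\varepsilon)\kappa r}+\frac{k^4}q\Big).$$
Since $r$ is large, $k^2e^{-(1-8\varepsilon)\kappa r}\le k^{-1}e^{-(1-9\varepsilon)\kappa r}\le1/\Theta$. This proves (L).

For (S), take $\gamma=1/(8r\beta\sqrt\Theta)$. Now $r\le Ck\log(k+1)$ and $1/3\le\Theta\le k(k+1)^{3/\varepsilon}$. So again $\Lambda\le Ck\log(k+1)\,nr/q$.

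The factors $I-\zeta_i\zeta_i^\top$ are contractions, and $1-\rho^r\ge1/\beta$. Hence $\|D\|\le2\beta$, and passing to the nearest net point changes $D$ by at most $2r\beta\gamma$. It therefore changes $\sqrt X$ by at most $8r\beta\gamma=\Theta^{-1/2}$, so it suffices to prove (S) on the net.

By Lemma 3.6(b), $X$ has mean at most $p=8/(\varepsilon\Theta)$. Let $N=\lceil\Lambda\rceil$ and $T=\lceil e^3np\rceil+N$. If $N\le n/r$, Lemma 3.3 gives $\sum_jX(\mathbf i_j)<T$ except with probability $e^{-N}$. Otherwise the sum is at most $n\le rN$. In both cases it is at most $C(n/\Theta+r\Lambda)\le Cn\eta$. This proves (S).

Since $\sum_{k\ge1}e^{-(k+1)s}\le1/s$, these claims for all $k$ hold together with Lemma 3.4 with probability at least $1-4/s$. Fix such a family. The rest of the proof is deterministic.

*Step 2: choice of a center.* Fix $A$, $k$ and a unit vector $y\in\operatorname{range}(A)$. Put
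$$\mathcal E=\frac1s\sum_i\|\Pi_{\tau_i}y\|^2,$$
which is positive because every column lies in a batch. Let $\mathcal V$ be the span of the top $k$ left singular vectors of $[u_1,\dots,u_n]$. Split $\Pi_{\tau_i}y=\phi_i+\psi_i$ with $\phi_i\in\mathcal V$ and $\psi_i\perp\mathcal V$. Lemma 3.5 provides $c\in\mathcal V$, $\zeta$ and $L$.

Put $h_j=\langle u_j,y-c\rangle$. Since $y-c\in\operatorname{range}(A)$,
$$1\le2\|c\|^2+2\|y-c\|^2\le\frac{2\mathcal E}\varepsilon+\frac2\sigma\sum_jh_j^2.\tag{4.2}$$
We bound $h_j$ in two ways. Both use that $\langle u_j,y\rangle=\langle u_j,\Pi_{\tau_i}y\rangle$ for $i\in\mathbf i_j$.

*Step 3: a bound for exceptional columns.* We have
$$h_j^2\le2\min_{i\in\mathbf i_j}\|\Pi_{\tau_i}y\|^2+2\mathcal E/\varepsilon.$$
Let $B_t=\{i:\|\Pi_{\tau_i}y\|^2>t\}$. Then $|B_t|\le a_0s$ for $t\ge\mathcal E/a_0$. For any set $K$ of columns, Lemma 3.4(b) gives
$$\sum_{j\in K}\min_{i\in\mathbf i_j}\|\Pi_{\tau_i}y\|^2=\int_0^\infty\big|\{j\in K:\mathbf i_j\in B_t^r\}\big|\,dt\le\frac{|K|\mathcal E}{a_0}+\frac{12n\mathcal E}{q_0}.$$
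As $\Theta\le2^r$, we have $1/q_0\le\eta$. Hence
$$\sum_{j\in K}h_j^2\le C(|K|+n\eta)\,\mathcal E.\tag{4.3}$$

*Step 4: a bound for the other columns.* Put $R_j=\sum_{i\in\mathbf i_j}\langle u_j,\psi_i\rangle^2$. By Lemma 3.4(a) and $\psi_i\perp\mathcal V$,
$$\sum_jR_j\le C\lambda_{k+1}\sum_i\|\psi_i\|^2\le C\lambda_{k+1}\frac{nr}q\,\mathcal E.\tag{4.4}$$
Write $\mathbf i_j=(i_1,\dots,i_r)$. Suppose that $x\in\mathbb R^r$ satisfies $\sum_lx_l\zeta_{i_l}=(v,v')$ with $v\ne0$. The weights $\alpha_l=x_la_{i_l}/v$ sum to $1$, and $\sum_l\alpha_l(\phi_{i_l}-c)=Lv'/v$. Thus
$$h_j=\langle u_j,Lv'/v\rangle+\sum_l\alpha_l\langle u_j,\psi_{i_l}\rangle,$$
and Cauchy–Schwarz gives
$$h_j^2\le\frac{2\|Lv'\|^2}{v^2}+\frac{2\|x\|^2}{\varepsilon\beta v^2}R_j.\tag{4.5}$$

If $r$ is large, let $K$ be the set of deficient columns. For $j\notin K$ we can achieve $(v,v')=e_1$ with $\|x\|^2\le\beta/(\varepsilon^2r)$. Then (4.5) gives $h_j^2\le2R_j/(\varepsilon^3r)$.

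If $r$ is small, take $\Gamma=\operatorname{diag}\big(1,(\varepsilon L^\top L/\mathcal E)^{1/2}\big)$ and $K=\{j:X(\mathbf i_j)=1\}$. For $j\notin K$ choose $x_l=\langle\zeta_{i_l},f_{l-1}\rangle$, with $f_l$ as in Lemma 3.6(b). Since $\|f_{l-1}\|^2-\|f_l\|^2\ge x_l^2$, we have $\|x\|\le1$. Moreover,
$$(v,v')=e_1-f_r=(1-\rho^r)(e_1-D).$$
Because $X(\mathbf i_j)<1$, the first entry of $D$ is less than $1/2$ in absolute value. Therefore $v\ge1/(2\beta)$ and $\|Lv'\|^2/v^2\le\mathcal EX(\mathbf i_j)/\varepsilon$. Now (4.5) gives
$$h_j^2\le\frac{2\mathcal E}\varepsilon X(\mathbf i_j)+\frac{8\beta}\varepsilon R_j,$$
and in this case $\beta r\le Ck^4$.

In both cases $|K|\le Cn\eta$ by Step 1. Summing over $j$ and using (4.3), (4.4) and (S), we obtain
$$\sum_jh_j^2\le Cn\Big(\eta+\frac{k^4\lambda_{k+1}}q\Big)\mathcal E.$$
Substitute this into (4.2). The term $2\mathcal E/\varepsilon$ is absorbed because $n\eta/\sigma\ge1$. Minimizing $\mathcal E$ over $y$ proves the theorem. ∎

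**Corollary 4.3.** *Fix $k$ and $0<\delta<1$. Let $\sigma\le1/2$ and $n\ge q^2$, with $q$ sufficiently large, and put $r_*=\log q/\log(1+1/k)$.*

*(a) If $r\le(1-\delta)r_*$, every family has $\operatorname{sp}_{k,\sigma}(\mathcal F)\le4kq^{1-\delta}$.*

*(b) If $(1+\delta)r_*\le r\le q$, then with probability at least $1-4/s$ the shuffled family satisfies $\operatorname{sp}(A,\mathbf U)\ge c_\delta q/k^4$ for all $A\in\mathcal A(k,\sigma)$.*

*Proof.* In (a), $\Theta_k(r)\le kq^{1-\delta}$, so Theorem 4.1 applies with parameter $1/2$ once $q$ is large. For (b), apply Theorem 4.2 with parameter $\delta/(1+\delta)$, and note that $\Theta_k(r_*)=k(q-1)$. ∎

**Remark 4.2.** The redundancy $r_*$ does not depend on $n$. In contrast with [2], the matrix may be chosen after the family, and neither preprocessing nor regularization is used. On the other hand, the rate in [2] also removes the influence of the large singular values, which can give a speedup above $q$. Neither result contains the other.

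For unrestricted spectra we obtain sharp constants, with no lower bound on $n$.

**Theorem 4.4.** *Every family of $s$ batches satisfies*
$$\operatorname{sp}_{\infty,\sigma}(\mathcal F)\le\frac{q(s-1)}{(n-q)(1-\sigma)}.\tag{4.6}$$
*Suppose that each batch has exactly $q$ columns and each column lies in exactly $r$ batches. Let $\nu$ be the second singular value of the incidence matrix. Then for every $A$,*
$$\operatorname{sp}(A,\mathbf U)\ge\frac{qr}{\nu^2+\sigma qr/n}.\tag{4.7}$$
*If, in addition, any two batches share the same number of columns (a linked design), then (4.6) and (4.7) agree in the limit $\sigma\to0$.*

*Proof.* Enlarging batches cannot decrease $\mu$. So we may assume that all batches have size $q$ and that they cover $[n]$. Take $\phi_i=e_i$ in the hyperplane $\{c\in\mathbb R^s:\sum_ic_i=1\}$. If column $j$ lies in $r_j$ batches, then
$$\operatorname{dist}^2(c,F_j)=\sum_{i:\,j\notin\tau_i}c_i^2+\frac1{r_j}\Big(1-\sum_{i:\,j\in\tau_i}c_i\Big)^2.$$
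Summing over $j$ and applying Cauchy–Schwarz to each part gives
$$\Delta\ge\frac{n-q}s+\frac{(n-q)^2}{qs}=\frac{n(n-q)}{qs}.$$
The points $e_i$ have squared distance $(s-1)/s$ from their centroid. After centering and rescaling, Lemma 3.1 yields (4.6).

In the regular case, the $n\times s$ incidence matrix $N$ satisfies $NN^\top\preceq\nu^2I+(qr/n)J$, and $\Omega=NN^\top/s$. Lemma 3.7 with $\alpha=\nu^2/r$ and $\omega=q/n$ gives (4.7).

In a linked design, the off-diagonal entries of $N^\top N$ equal $q(r-1)/(s-1)$. Hence $\nu^2=q(s-r)/(s-1)$, and $qr/\nu^2=q(s-1)/(n-q)$. ∎

**Remark 4.3.** For all $q,r\ge3$ there are infinitely many regular families with $\nu\le\sqrt{q-1}+\sqrt{r-1}$, namely the biregular Ramanujan graphs of [7]. For these, (4.7) is at least $\min\{q,r\}/5$, and it is asymptotic to $r$ when $q/r\to\infty$. So for $n\ge2q$ the best speedup on all matrices has order $\min\{q,r\}$. A speedup of order $q$ then requires a number of batches proportional to $n$.

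**Theorem 4.5.** *Let $2\le q<n$ and $0<\sigma<1$. Every distribution on batches of size at most $q$ satisfies*
$$\inf_{A\in\mathcal A(\infty,\sigma)}\operatorname{sp}(A,\mathbf P)\le H(q),$$
*with $H$ as in (4.1). Equality holds if and only if $\Pr(j,l\in\tau)=\frac{q(q-1)}{n(n-1)}$ for all $j\ne l$.*

*Proof.* The inequality was obtained from $G^0$ in Theorem 4.1. The pair condition forces $|\tau|=q$ almost surely and $\Omega=\frac qn((1-\omega)I+\omega J)$, where $\omega=\frac{q-1}{n-1}$. Lemma 3.7 then gives equality. This direction is the computation of [10].

Conversely, suppose that equality holds. Since $H$ is strictly increasing, $|\tau|=q$ almost surely. Hence $G^0_\tau\mathbf 1=\chi\mathbf 1$ with $\chi=q/H(q)$.

For $G=G^0$, the vector $g=\mathbf 1$ minimizes $g^\top Zg/g^\top G^{-1}g$, with $Z$ as in Lemma 3.7. So $Z\mathbf 1$ is a multiple of $G^{-1}\mathbf 1=\mathbf 1/\sigma$. Its entries are $\Omega_{jj}/\chi$, and therefore $\Omega_{jj}=q/n$.

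Let $Y$ be symmetric with zero diagonal and $Y\mathbf 1=0$. For small $|t|$, the matrix $G^0+tY$ has unit diagonal and smallest eigenvalue $\sigma$, with eigenvector $\mathbf 1$. By (2.1) and the assumed equality, $\mathbb E\,\mathbf 1^\top(G^0+tY)_\tau^{-1}\mathbf 1$ is minimal at $t=0$. Its derivative there is $-\chi^{-2}\operatorname{tr}(\Omega Y)$.

Thus $\Omega$ is orthogonal to every such $Y$. This means that $\Omega_{jl}=\alpha_j+\alpha_l$ for $j\ne l$ and some $\alpha\in\mathbb R^n$. All off-diagonal row sums of $\Omega$ equal $(q-1)q/n$, and $n\ge3$, so $\alpha$ is constant. ∎

## 5. Examples

The values below come from the formulas of Section 4. No simulations were run.

**Pavings.** The tests in [15, Section 5.1] use one paving, so $s=n/q$. Then (4.6) equals $1/(1-\sigma)$ for every $q$. This extends the phenomenon found in [14] to optimally learned probabilities.

**Stars of a complete graph.** Index the columns by the edges of $K_s$, and let the batches be the $s$ stars. This is a linked design with $q=s-1$ and $r=2$. Its guaranteed speedup on all matrices tends to exactly $2(s-1)/(s-2)$ as $\sigma\to0$.

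**The price of a target speedup.** Let $q=50$, and ask for a speedup of $25$ as $n\to\infty$ and $\sigma\to0$. Theorems 4.1 and 4.4 impose the following lower bounds.

| Large eigenvalues $k$ | 1 | 2 | 5 | 20 | unrestricted |
|---|---|---|---|---|---|
| Redundancy at least | 4.7 | 6.4 | 9.8 | 16.6 | 25 |

## 6. Conclusions

The speedup that a fixed family can guarantee depends on its redundancy $r$ and on the number $k$ of large singular values through $\Theta_k(r)$. It grows linearly while $r\le k$, and exponentially with base $1+1/k$ afterwards. Uniform probabilities on a shuffled family nearly attain this limit. Learning can therefore help on particular matrices, as observed in [15], but in the worst case it cannot replace redundancy.

Three gaps remain. Theorem 4.2 saturates at $q/k^4$ rather than $q$, and we do not know whether a loss in $k$ is necessary. It also has $(1-\delta)r$ in place of $r$. Finally, the size condition in Theorem 4.1 yields the sharp threshold only for $q$ up to about $\sqrt n$.
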